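\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\lceil #1 \rfloor}
\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\eq}{eq}

\title{Two-Receiver Index Coding with\\ Quadratic Side Information Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In functional index coding the receivers possess and demand functions of the messages. When the functions are linear, linear solutions are described by representable discrete polymatroids, and the optimal rate is known in closed form for two and for three receivers. In this work we show that once side information of degree two is allowed, no computable description of the optimal rate exists, even for two receivers. From a Turing machine we construct a binary problem with two receivers. Both demand uncoded messages, the first possesses uncoded messages, and the second possesses polynomials of degree at most two. If the machine halts, the problem has a perfect vector linear solution. If it does not, every code whose rate is at most one bit above the perfect rate leaves more than one bit of uncertainty per instance, whatever its dimension and whether or not it is linear. Hence perfect solvability is undecidable, and no algorithm approximates the optimal rate of lossless two-user computation broadcast within a third of a bit, under either zero or vanishing error. The number of messages is part of the input. The proof starts from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick. Its main step shows that two receivers can impose any finite list of Hamming weight comparisons on a nearly perfect code.
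\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a source serves several receivers over one noiseless broadcast link, and it shortens the broadcast by exploiting the messages they already hold. Bar-Yossef \textit{et al.} \cite{BBJK} identified the optimal scalar linear length with the minrank of a graph. Vector linear solutions were related to multilinear matroids in \cite{ESG} and to representable discrete polymatroids in \cite{MR}.

Linear combinations of messages were admitted as side information and as demands in \cite{SDS,DSS,LDH}, and Gupta and Rajan \cite{GR} admitted arbitrary functions. For linear functions, Thomas and Rajan \cite{TR} characterized linear solvability by discrete polymatroids. They also used coded side information to build a problem which has a perfect binary scalar linear solution exactly when a given matroid is binary. The aim behind such results is a criterion which tells whether a problem has a perfect solution, that is, a solution no longer than what one receiver alone needs. They also raise the question of how much structure coded side information can force on a code.

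For few receivers and linear functions there is a complete answer. The problem is studied under the name of computation broadcast, and its optimal rate was expressed through ranks of matrices by Sun and Jafar \cite{SJ} for two receivers and by Yao and Jafar \cite{YJ} for three. For two receivers and general functions, \cite{SJ} gives a converse bound, shows that the entropies of the functions do not determine the rate, and leaves the rate open. Further bounds appear in \cite{MKD}. This problem is the lossless case of the source coding problem of Heegard and Berger \cite{HB}, and it has been solved under ordering conditions on the side information \cite{TOW}.

Undecidability results are known for matroid representation, network coding and index coding \cite{KY,Li,Ya,Bag}. The coding problems obtained from them have many receivers. Uncomputability has also been proved for quantum channels \cite{Xi} and for noisy networks (see \cite{Wy} and its references). The problem considered here has one sender which sees all the data, two receivers and a noiseless link. It has no distortion measure or cost function in which constraints could be stored. The contributions of this paper are the following.

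\begin{itemize}
\item We define comparison systems, which are finite lists of Hamming weight comparisons and letterwise restrictions on a binary code of unspecified length. From each system we construct a problem with two receivers. A representation of the system gives a perfect linear solution, and every code sufficiently close to perfect gives an approximate representation.
\item We show that it is undecidable whether a binary problem with two receivers has a perfect solution of some dimension. This holds when both \textit{Want-sets} and one \textit{Has-set} are uncoded and the other \textit{Has-set} has degree at most two. Either a perfect linear solution exists, or the optimal rate exceeds the perfect rate by at least one bit even under vanishing error, and no algorithm separates the two cases. By \cite{SJ}, the degree cannot be lowered to one.
\item It follows that no computable family of converse bounds is tight on this class. It also follows that from a discrete polymatroid $\mathbb{D}$ one can compute a problem in this class which has a perfect solution if and only if some multiple of $\mathbb{D}$ is representable over $\F_2$.
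\end{itemize}

The undecidable problem we start from is that of \cite{BCLV,BCV}. The closest earlier use of it is by Xiao \cite{Xi}, for quantum capacity. There too the positions of a block serve as the points of a finite action, each position stores the colors seen along a list of words, and one permutation for each generator is recovered from a nearly optimal input. Section \ref{Sec:Tests} has this outline, with a different recovery argument. The main new ingredient is the construction of Section \ref{Sec:Construction}.

The rest of the paper is arranged as follows. Section \ref{Sec:FIC} fixes the model. Section \ref{Sec:Prelim} recalls the results we use and defines comparison systems. Section \ref{Sec:Construction} constructs an index coding problem from a comparison system, and Section \ref{Sec:Tests} constructs a comparison system from a permutation test. Section \ref{Sec:Main} lowers the degree to two and proves the main result, Theorem \ref{thm:Main}. Section \ref{Sec:Conclusion} concludes.

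\textit{Notations:} We write $\set{n}$ for $\{1,\ldots,n\}$. Logarithms are to base two and $h$ is the binary entropy function. For a binary vector $x$, $|x|$ is its Hamming weight. For $x\in\F_2^n$ and a map $\pi:\set{n}\to\set{n}$, the vector $x\circ\pi$ has entries $x_{\pi(t)}$. A function of one letter is applied to a sequence letter by letter. Thus for $z=(z_1,\ldots,z_n)\in(\F_2^d)^n$ and a linear form $P$ on $\F_2^d$ we have $P(z)\in\F_2^n$. For a subset $I$ of a vector space, $I+I$ is the set of sums of two elements of $I$.

\section{Functional Index Coding}
\label{Sec:FIC}

\begin{definition}
A binary functional index coding problem $\mathcal{I}$ consists of a message vector $X=(x_1,\ldots,x_m)\in\F_2^m$ and a finite set of receivers $R_i=(\mathcal{W}_i,\mathcal{H}_i)$. The \textit{Want-set} $\mathcal{W}_i$ and the \textit{Has-set} $\mathcal{H}_i$ are finite lists of functions from $\F_2^m$ to $\F_2$.
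\end{definition}

As in \cite{SJ}, the source may encode $n$ instances $X^n=(X_1,\ldots,X_n)$ of the message vector together, and the functions act on each instance separately. A \textit{code} of dimension $n$ and length $l$ is any map $f:\F_2^{mn}\to\F_2^l$. It is a \textit{solution} if, for every $i$, the value $\mathcal{W}_i(X^n)$ is determined by $f(X^n)$ and $\mathcal{H}_i(X^n)$. It is \textit{linear} if $f$ is linear. Taking the messages independent and uniform, define the \textit{equivocation} of $f$ and the \textit{perfect rate} of $\mathcal{I}$ by
\[
\eq(f)=\sum_i H\big(\mathcal{W}_i(X^n)\mid f(X^n),\mathcal{H}_i(X^n)\big),
\qquad
\mu(\mathcal{I})=\max_i H\big(\mathcal{W}_i(X)\mid \mathcal{H}_i(X)\big).
\]
A solution with $l=\mu(\mathcal{I})n$ is \textit{perfect}. For a conventional problem in which receivers with the same \textit{Has-set} have been merged, this is the notion used in \cite{ESG,TR}.

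Let $\beta(\mathcal{I})$ and $\beta_{\rm lin}(\mathcal{I})$ be the infima of $l/n$ over all solutions and over all linear solutions. Let $\beta_0(\mathcal{I})$ be the infimum of the numbers $\rho$ such that for every $\varepsilon>0$ there is a code with $l\le\rho n$ and $\eq(f)\le\varepsilon n$. Then
\[
\mu(\mathcal{I})\le\beta_0(\mathcal{I})\le\beta(\mathcal{I})\le\beta_{\rm lin}(\mathcal{I}).
\]
By Fano's inequality, the optimal rates under vanishing block error and under vanishing symbol error lie between $\beta_0$ and $\beta$.

\begin{definition}
A problem is \textit{quadratic} if it has exactly two receivers, each of $\mathcal{W}_1,\mathcal{W}_2,\mathcal{H}_1$ is a set of messages, and every member of $\mathcal{H}_2$ is a polynomial over $\F_2$ of degree at most two.
\end{definition}

\begin{example}
\label{Eg:Small}
Let $R_1=(\{x_4,x_5\},\{x_1,x_2,x_3\})$ and $R_2=(\{x_3\},\{x_2,x_5,x_6,x_4+x_1x_6\})$. This problem is quadratic and $\mu=2$. The transmissions $x_3+x_4$ and $x_1+x_2+x_5$ form a perfect linear solution. Receiver $R_2$ obtains $x_1$ from the second transmission, removes the mask $x_1x_6$ from $x_4$, and reads $x_3$ from the first transmission. The code does not depend on $x_6$.
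\end{example}

\section{Permutation Tests and Comparison Systems}
\label{Sec:Prelim}

\subsection{Permutation Tests}

Let $\Sigma$ be a finite nonempty set of generators and let $\Lambda=\Sigma\cup\Sigma^{-1}$. An \textit{action} on $\set{n}$ assigns a permutation $\sigma_s$ to every $s\in\Lambda$, with $\sigma_{s^{-1}}=\sigma_s^{-1}$. It extends to words over $\Lambda$ by $\sigma_\emptyset=\mathrm{id}$ and $\sigma_{\sw s}=\sigma_{\sw}\circ\sigma_s$.

\begin{definition}
A \textit{permutation test} $\mathcal{T}=(\Sigma,\mathcal{K}_0,\mathcal{D})$ consists of $\Sigma$, a finite set $\mathcal{K}_0$ of words and a family $\mathcal{D}$ of subsets of $\mathcal{K}_0$. A point $t$ of an action \textit{passes} if $\{\sw\in\mathcal{K}_0:\sigma_{\sw}(t)=t\}\in\mathcal{D}$, and it \textit{fails} otherwise.
\end{definition}

\begin{theorem}[\cite{BCLV,BCV}]
\label{thm:BCLV}
From a Turing machine one can compute a permutation test and a rational $\delta>0$ with the following properties. If the machine halts on empty input, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\delta$ of the points fail.
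\end{theorem}

This follows from \cite[Theorems 7.3 and 7.4]{BCLV}, the second of which is proved in \cite{BCV}. It is recorded as \cite[Proposition 2]{Xi}. A test in these references draws one of finitely many challenges at random. We require a point to pass all the challenges of positive probability, which preserves both conclusions.

\subsection{Comparison Systems}

\begin{definition}
\label{def:System}
A \textit{comparison system} $\mathcal{S}$ consists of integers $1\le g\le d$, a set $\mathcal{A}\subseteq\F_2^d$ containing $0$, and a nonempty list $(P_1,Q_1),\ldots,(P_r,Q_r)$ of pairs of linear forms on $\F_2^d$.

A \textit{representation} of $\mathcal{S}$ of length $n$ is a subspace $C\subseteq(\F_2^d)^n$ of dimension $gn$, together with permutations $\pi_1,\ldots,\pi_r$ of $\set{n}$, such that $z_t\in\mathcal{A}$ and $P_a(z_t)=Q_a(z_{\pi_a(t)})$ for all $z\in C$, $t\in\set{n}$ and $a\in\set{r}$.

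An \textit{$\eta$-representation} of length $n$ is a set $C\subseteq(\F_2^d)^n$, together with sets $I_1,\ldots,I_n\subseteq\F_2^d$ satisfying $I_t+I_t\subseteq\mathcal{A}$, such that
\begin{itemize}
\item[(A1)] $|C|\ge 2^{(g-\eta)n}$;
\item[(A2)] each $z\in C$ has $z_t\notin I_t$ for at most $\eta n$ indices $t$;
\item[(A3)] $|P_a(z+\tilde z)|\le|Q_a(z+\tilde z)|+\eta n$ for all $z,\tilde z\in C$ and $a\in\set{r}$.
\end{itemize}
\end{definition}

An $\eta$-representation need not be linear, and its definition involves no permutations.

\begin{example}
\label{Eg:System}
Let $d=2$, $g=1$ and $\mathcal{A}=\F_2^2$. Let $P,Q$ be the two coordinate forms and take the pairs $(P,Q)$ and $(Q,P)$. The subspaces representing this system are $\{z:P(z)=Q(z)\circ\pi\}$, one for each permutation $\pi$. So a fixed system leaves free a permutation of unbounded size.
\end{example}

\subsection{Auxiliary Results}

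A random subset of $\set{n}$ with expected size at most $pn$, where $p\le 1/2$, has entropy at most $h(p)n$. We use this without comment. We also need three known lemmas. The first is Marton's coupling inequality, applied for each value of $Y$ and averaged by Jensen's inequality.

\begin{lemma}[\cite{Ma}]
\label{lem:Marton}
Let $\Omega$ be a finite set, and let $U\in\Omega^n$ and $Y$ be finite random variables with $H(U\mid Y)\ge n\log|\Omega|-\delta n$. On an extension of the probability space there is a uniform $U^*\in\Omega^n$, independent of $Y$, such that the expected number of $t$ with $U_t\ne U_t^*$ is at most $\sqrt{\delta}\,n$.
\end{lemma}

For $F:\F_2^N\to\{1,-1\}$ and $U\subseteq\set{N}$, let $\widehat F(U)=\E_\omega\big[F(\omega)(-1)^{\sum_{j\in U}\omega_j}\big]$ with $\omega$ uniform.

\begin{lemma}[Friedgut, Kalai and Naor \cite{FKN}]
\label{lem:FKN}
There is an absolute constant $c_0$ such that $\sum_j\widehat F(\{j\})^2\ge1-\delta$ implies $\widehat F(\{j\})^2\ge1-c_0\delta$ for some $j$.
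\end{lemma}

For a finite field $\F$ of characteristic two and $\alpha\in\F$, let $\gamma_a(\alpha)=(\alpha,\alpha^3,\ldots,\alpha^{2a-1})\in\F^a$. The next lemma is the BCH bound \cite{MS}.

\begin{lemma}
\label{lem:BCH}
A set $B$ of at most $a$ nonzero elements of $\F$ is determined by $\sum_{\alpha\in B}\gamma_a(\alpha)$.
\end{lemma}
\begin{IEEEproof}
If two such sets have the same sum, the power sums of their symmetric difference vanish for all odd exponents below $2a$. By squaring they vanish for all exponents $1,\ldots,2a$. The symmetric difference consists of at most $2a$ distinct nonzero elements, so the Vandermonde determinant shows that it is empty.
\end{IEEEproof}

\section{Functional Index Coding from Comparison Systems}
\label{Sec:Construction}

In this section we construct a problem with two receivers from a comparison system $\mathcal{S}$. The first receiver needs the whole of a perfect broadcast, so a nearly perfect code can hardly depend on messages which this receiver neither has nor wants. Such messages, like $x_6$ in Example \ref{Eg:Small}, then act as independent randomness in the \textit{Has-set} of the second receiver. We use them to choose masks and to run occasional checks.

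A \textit{link} $c$ is specified by an order $a_c$ and two linear forms $p_c,q_c$. For each $a\in\set{r}$ take
\begin{itemize}
\item two links of order $a$ with $(p_c,q_c)=(P_a,Q_a)$;
\item one link of order $a+1$ and, if $a\ge2$, one link of order $a-1$, with $(p_c,q_c)=(Q_a,P_a)$.
\end{itemize}
There are $L\le4r$ links. For $k,a\in\set{r}$, the number $2\min(k,a)-\min(k,a-1)-\min(k,a+1)$ is one if $k=a$ and zero otherwise. Hence for every $\Delta\in(\F_2^d)^n$ and $k\in\set{r}$,
\begin{equation}
\label{eq:SecondDifference}
\sum_c\min(k,a_c)\big(|p_c(\Delta)|-|q_c(\Delta)|\big)=|P_k(\Delta)|-|Q_k(\Delta)|.
\end{equation}

Let $D$ be a positive integer, let $\F=\F_{2^D}$ be identified with $\F_2^D$, and put $\nu=D\sum_c a_c$. Let $b\ge d+\nu$ be an integer. The problem $\mathcal{I}_{\mathcal{S}}(D,b)$ is given below.

\begin{itemize}
\item[(i)] The messages are the bits of $z\in\F_2^d$, $u\in\F_2^{d-g}$, $\tau\in\F_2^b$ and, for every link $c$, of $y_c,y_c'\in\F^{a_c}$ and $\alpha_c\in\F$. Each of $y=(y_c)_c$ and $y'=(y'_c)_c$ has $\nu$ bits. We write
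\[
w=(z,y'),\qquad Z=(w,y,u),\qquad\theta=(\alpha,\tau).
\]
\item[(ii)] The masked symbols are $v_c=y_c+p_c(z)\gamma_{a_c}(\alpha_c)$.
\item[(iii)] Let $\mathcal{A}^+$ be the set of all $(z,y')$ such that $z\in\mathcal{A}$ and, for every $c$,
\[
y'_c=0\ \text{ if } q_c(z)=0,\qquad y'_c\in\gamma_{a_c}(\F)\ \text{ if } q_c(z)=1.
\]
Let $\mathcal{E}=\F_2^{d+\nu}\setminus\mathcal{A}^+$, and note that $0\notin\mathcal{E}$. Assign to each $e\in\mathcal{E}$ its own label $\tau^e\in\F_2^b$ and a coordinate form $\lambda^e$ with $\lambda^e(e)=1$. If $\tau=\tau^e$, put $\lambda=\lambda^e(w)$ and $\psi=w+\lambda e$. If $\tau$ is not a label, put $\lambda=0$ and $\psi=0$.
\item[(iv)] Receiver $R_1$ has $w$ and wants $(y,u)$. Receiver $R_2$ has $(\theta,u,v,\psi)$ and wants the bit $\lambda$.
\end{itemize}
When $\tau=\tau^e$, knowing $\psi$ is the same as knowing the unordered pair $\{w,w+e\}$, and $\lambda$ tells which member of the pair is $w$. The perfect rate is $\mu=\nu+d-g$.

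\begin{theorem}
\label{thm:Forward}
If $\mathcal{S}$ has a representation of length $n$, then $\mathcal{I}_{\mathcal{S}}(D,b)$ has a perfect linear solution of dimension $n$.
\end{theorem}
\begin{IEEEproof}
Let $C$ be the representation. For every link $c$ there is a permutation $\pi_c$, equal to some $\pi_a$ or $\pi_a^{-1}$, with $p_c(z_t)=q_c(z_{\pi_c(t)})$ for all $z\in C$. Let $\mathrm{syn}:(\F_2^d)^n\to\F_2^{(d-g)n}$ be a linear map with kernel $C$. The source transmits
\[
(u_1,\ldots,u_n)+\mathrm{syn}(z_1,\ldots,z_n)\qquad\text{and}\qquad y_{c,t}+y'_{c,\pi_c(t)}\ \text{ for all } c,t.
\]
This is a linear code of length $\mu n$. Receiver $R_1$ recovers $(y,u)$ by subtraction.

Consider two inputs which give the same transmissions and the same side information at $R_2$. Write $\Delta z,\Delta y,\ldots$ for their differences. They share $u$, so $\Delta z\in C$. They share $\alpha$ and $v$, so
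\[
\Delta y'_{c,\pi_c(t)}=\Delta y_{c,t}=p_c(\Delta z_t)\gamma_{a_c}(\alpha_{c,t})=q_c(\Delta z_{\pi_c(t)})\gamma_{a_c}(\alpha_{c,t}).
\]
Hence $\Delta w_t\in\mathcal{A}^+$ for every $t$. If $\tau_t=\tau^e$, the shared value of $\psi_t$ gives $\Delta w_t\in\{0,e\}$. Since $e\notin\mathcal{A}^+$, we have $\Delta w_t=0$. So the two inputs have the same $\lambda_t$ for every $t$.
\end{IEEEproof}

\begin{theorem}
\label{thm:Converse}
From $\mathcal{S}$ and a rational $\eta\in(0,1)$ one can compute $D$, $b$ and a rational $\varepsilon>0$ with the following property. If $\mathcal{I}_{\mathcal{S}}(D,b)$ has a code $f$ of dimension $n$ and length $l\le(\mu+\varepsilon)n$ with $\eq(f)\le\varepsilon n$, then $\mathcal{S}$ has an $\eta$-representation of length $n$.
\end{theorem}
\begin{IEEEproof}
Put $K=23r^3d$. Choose $D$, and then $b$, so large that
\begin{equation}
\label{eq:Parameters}
\rho_0:=\frac{2rK}{\eta D}\le\frac12,\qquad h(\rho_0)+d\rho_0\le\frac\eta4,\qquad (d+\nu)\,|\mathcal{E}|\,2^{-b}\le\frac\eta4 .
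\end{equation}
We write $o_\varepsilon$ for any quantity bounded by a computable function of $\mathcal{S},D,b,\varepsilon$ which tends to zero with $\varepsilon$. These bounds never depend on $n$ or $f$, and $\varepsilon$ is chosen last. In this proof $z,y,w,Z,\theta,\ldots$ denote sequences of $n$ letters, and $S$ denotes the broadcast.

\textit{Step 1: making $\theta$ independent of the broadcast.} We have $H(y,u\mid w)=\mu n$ and
\begin{equation}
\label{eq:R1}
H(y,u\mid S,w)\le\varepsilon n .
\end{equation}
Therefore
\[
(\mu+\varepsilon)n\ge H(S)=I(S;w)+I(S;y,u\mid w)+H(S\mid Z)\ge I(S;w)+(\mu-\varepsilon)n+H(S\mid Z).
\]
This gives
\begin{equation}
\label{eq:wFull}
H(w\mid S)\ge(d+\nu-2\varepsilon)n
\end{equation}
and $I(\theta;S,Z)=I(\theta;S\mid Z)\le2\varepsilon n$. By Lemma \ref{lem:Marton} there is a uniform $\theta^*$, independent of $(S,Z)$, which differs from $\theta$ in at most $\sqrt{2\varepsilon}\,n$ letters on average. Let $v^*,\psi^*,\lambda^*$ be computed from $(Z,\theta^*)$.

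Let $\Gamma$ list the indices $t$ with $\theta_t\ne\theta^*_t$, together with $(\theta_t,Z_t)$ at these indices. Then $H(\Gamma)\le o_\varepsilon n$. The variables $(\theta^*,u,v^*,\psi^*,\Gamma)$ determine $(\theta,u,v,\psi)$, and together with $\lambda$ they determine $\lambda^*$. Hence
\[
H(\lambda^*\mid S,\theta^*,u,v^*,\psi^*)\le H(\Gamma)+H(\lambda\mid S,\theta,u,v,\psi)\le o_\varepsilon n .
\]
We now discard the original $\theta$ and drop the stars. The law of $(S,Z)$ is unchanged, so \eqref{eq:R1} and \eqref{eq:wFull} still hold. In addition, $\theta$ is uniform and independent of $(S,Z)$, and
\begin{equation}
\label{eq:R2}
H(\lambda\mid S,\theta,u,v,\psi)\le o_\varepsilon n .
\end{equation}
Nothing else about the code is used below.

\textit{Step 2: the letterwise restriction.} Put $V=(S,\theta,u,v,\psi,\lambda)$, and let $V_t$ be $V$ with $\tau_t,\psi_t,\lambda_t$ deleted. Let $\phi_t$ be the conditional probability mass function of $w_t$ given $V_t$, and define
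\[
J_t=\{x\in\F_2^{d+\nu}:\ \phi_t(x)>\phi_t(x+e)\ \text{ for all } e\in\mathcal{E}\}.
\]
The set $J_t$ is a function of $V$. Two of its elements cannot differ by a member of $\mathcal{E}$, so $J_t+J_t\subseteq\mathcal{A}^+$.

The pair $(V_t,w_t)$ is a function of $S$, $Z$, $\alpha$ and the $\tau_j$ with $j\neq t$, so it is independent of $\tau_t$. By the chain rule, the left side of \eqref{eq:R2} is at least
\[
\sum_t H(\lambda_t\mid V_t,\tau_t,\psi_t)
=2^{-b}\sum_t\sum_{e\in\mathcal{E}}\E\log\frac{\phi_t(w_t)+\phi_t(w_t+e)}{\phi_t(w_t)} .
\]
All the logarithms are nonnegative, and if $w_t\notin J_t$ then one of those with index $t$ is at least one. Thus
\begin{equation}
\label{eq:Outside}
\sum_t\Pr(w_t\notin J_t)\le o_\varepsilon n .
\end{equation}

\textit{Step 3: the entropy of $z$.} A letter $\tau_t$ is a label with probability $|\mathcal{E}|2^{-b}$, in which case $(\psi_t,\lambda_t)$ is a function of $\tau_t$ and $w_t$. Otherwise $(\psi_t,\lambda_t)$ is zero. So $H(\psi,\lambda\mid\theta)\le\eta n/4$ by \eqref{eq:Parameters}, and
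\[
H(w\mid V)\ge H(w\mid S,\theta)-H(u)-H(v)-H(\psi,\lambda\mid\theta)\ge(g-\eta/4-2\varepsilon)n .
\]
The only element of $\mathcal{A}^+$ with $z$-part zero is zero. Hence an element of $J_t$ is determined by its $z$-part, and \eqref{eq:Outside} gives $H(y'\mid z,V)\le o_\varepsilon n$. Therefore
\begin{equation}
\label{eq:zLarge}
H(z\mid V)\ge(g-\eta/4-o_\varepsilon)n .
\end{equation}

\textit{Step 4: the weight comparisons.} Let $(V,Z,\tilde Z)$ have any joint law under which both $(V,Z)$ and $(V,\tilde Z)$ have the law considered above. Put $\Delta=z+\tilde z$. We claim that for every $k\in\set{r}$,
\begin{equation}
\label{eq:Claim}
\E\big[\,|P_k(\Delta)|-|Q_k(\Delta)|\,\big]\le(K/D+o_\varepsilon)n ,
\end{equation}
with a bound independent of the joint law.

Put $\Xi=(S,z,\tilde z)$. The sets
\[
N=\{(c,t):p_c(\Delta_t)=1\},\qquad N'=\{(c,t):q_c(\Delta_t)=1\}
\]
are functions of $\Xi$. Since $\alpha$ and $v$ are parts of $V$, we have
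\begin{equation}
\label{eq:Increment}
y_{c,t}+\tilde y_{c,t}=\gamma_{a_c}(\alpha_{c,t})\qquad\text{for }(c,t)\in N .
\end{equation}
In particular $(Z,\tilde Z)$ determines the restriction $\alpha_N$ of $\alpha$ to $N$. The array $\alpha$ is uniform given $(S,Z)$, and conditioning further on $\tilde z$ removes at most $dn$ bits of entropy. The entries outside $N$ account for at most $D(Ln-\E|N|)$ bits. The same holds with $Z$ and $\tilde Z$ exchanged. Hence
\begin{equation}
\label{eq:Fresh}
H(\alpha_N\mid\Xi,Z)\ge D\,\E|N|-dn,\qquad H(\alpha_N\mid\Xi,\tilde Z)\ge D\,\E|N|-dn .
\end{equation}

Conditionally on $\Xi$, let $Z^0,Z^1,\ldots,Z^k$ be a Markov chain in which $(Z^{i-1},Z^i)$ has the conditional law of $(Z,\tilde Z)$ for odd $i$ and that of $(\tilde Z,Z)$ for even $i$. The $z$-part of the chain alternates between $z$ and $\tilde z$, and each $(S,Z^i)$ has the law of $(S,Z)$. By \eqref{eq:Increment} there is an array $A^i\in\F^N$, determined by $(Z^{i-1},Z^i)$, with
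\[
y^{i-1}_{c,t}+y^i_{c,t}=\gamma_{a_c}(A^i_{c,t})\qquad\text{for }(c,t)\in N.
\]
Put $A=(A^1,\ldots,A^k)$. The chain rule, the Markov property and \eqref{eq:Fresh} give
\begin{equation}
\label{eq:Lower}
H(A\mid\Xi,Z^0)\ge\sum_{i=1}^kH(A^i\mid\Xi,Z^0,\ldots,Z^{i-1})\ge kD\,\E|N|-kdn .
\end{equation}

Let $N_0$ be the set of $(c,t)\in N$ for which the tuple $(A^1_{c,t},\ldots,A^k_{c,t})$ has a zero entry or two equal entries. There are at most $k^22^{(k-1)D}$ such tuples. Describing first $N_0$ and then $A$ gives
\[
H(A\mid\Xi,Z^0)\le Ln+kD\,\E|N|-(D-2\log k)\,\E|N_0|.
\]
Comparing with \eqref{eq:Lower} and using $|N_0|\le Ln$, we obtain
\begin{equation}
\label{eq:Degenerate}
D\,\E|N_0|\le(kd+L+2L\log k)\,n .
\end{equation}

Next we bound the same entropy through the last state of the chain:
\begin{equation}
\label{eq:Upper}
H(A\mid\Xi,Z^0)\le H(w^k\mid\Xi,Z^0)+H(y^k\mid S,w^k)+H(A\mid\Xi,Z^0,y^k).
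\end{equation}
The middle term is at most $\varepsilon n$ by \eqref{eq:R1}.

For the first term, call $t$ exceptional if $w^{i-1}_t+w^i_t\notin\mathcal{A}^+$ for some $i$. The event $w_t+\tilde w_t\notin\mathcal{A}^+$ requires $w_t\notin J_t$ or $\tilde w_t\notin J_t$. So by \eqref{eq:Outside} the expected number of exceptional $t$ is at most $o_\varepsilon n$. Suppose $t$ is not exceptional, and consider the total change of $y'_{c,t}$ along the chain. If $(c,t)\notin N'$, it is zero. If $(c,t)\in N'$, it is a sum of $k$ elements of $\gamma_{a_c}(\F)\subseteq\F^{a_c}$, and so it has at most $2^{D\min(k,a_c)}$ possible values. The $z$-part of $w^k$ is known from $\Xi$, and the set of exceptional indices takes at most $n$ bits to describe. Hence
\[
H(w^k\mid\Xi,Z^0)\le D\,\E\!\!\sum_{(c,t)\in N'}\!\!\min(k,a_c)+(1+o_\varepsilon)n .
\]

For the last term, $y^0$ and $y^k$ reveal $\sum_i\gamma_{a_c}(A^i_{c,t})$ for every $(c,t)\in N$. If $(c,t)\notin N_0$, specify the first $k-\min(k,a_c)$ entries of its tuple. By Lemma \ref{lem:BCH} the remaining entries are then determined up to order. We describe $N_0$ and the tuples belonging to $N_0$ in full. This gives
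\[
H(A\mid\Xi,Z^0,y^k)\le D\,\E\!\!\sum_{(c,t)\in N}\!\!\big(k-\min(k,a_c)\big)+Ln\log k!+Ln+kD\,\E|N_0| .
\]

Insert these bounds in \eqref{eq:Upper} and use \eqref{eq:Lower} and \eqref{eq:Degenerate}. The terms $kD\,\E|N|$ cancel, and we are left with
\[
D\,\E\Big[\sum_{(c,t)\in N}\min(k,a_c)-\sum_{(c,t)\in N'}\min(k,a_c)\Big]
\le\big(kd+1+L\log k!+L+k(kd+L+2L\log k)+o_\varepsilon\big)n .
\]
Since $k\le r$ and $L\le4r$, the right side is at most $(K+o_\varepsilon)n$. By \eqref{eq:SecondDifference} this proves \eqref{eq:Claim}.

\textit{Step 5: passing to a set.} Fix $k\in\set{r}$ and a value of $V$. Call a pair of sequences bad if it violates (A3) for $a=k$. This relation is symmetric and contains no diagonal pair. Put symmetric nonnegative weights on the bad ordered pairs so that the row sum at each sequence $x$ is at most $\Pr(z=x\mid V)$. Among such weightings choose one of largest total weight $m_k(V)$. Call $x$ saturated for $k$ if its row sum equals $\Pr(z=x\mid V)$. The saturated sequences have conditional probability at most $m_k(V)$. By maximality, two unsaturated sequences never form a bad pair.

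Placing the unused probability on the diagonal gives a coupling $(z,\tilde z)$ of the conditional law of $z$ with itself. Do this for every value of $V$. Then draw $Z$ given $(V,z)$ and $\tilde Z$ given $(V,\tilde z)$ from the original conditional law. Diagonal pairs contribute zero to the left side of \eqref{eq:Claim}, and each bad pair contributes more than $\eta n$. Hence $\eta\,\E\, m_k(V)\le K/D+o_\varepsilon$.

Let $I_t$ be the set of $z$-parts of elements of $J_t$, so that $I_t+I_t\subseteq\mathcal{A}$. Let $C_V$ be the set of sequences which are unsaturated for every $k$ and lie outside $I_t$ for at most $\eta n$ indices $t$. Then $C_V$ satisfies (A2) and (A3). By the last bound, \eqref{eq:Outside} and Markov's inequality,
\[
\Pr(z\notin C_V)\le\frac{rK}{\eta D}+o_\varepsilon .
\]
Choose $\varepsilon$ so small that this is at most $\rho_0$ and that the term $o_\varepsilon$ in \eqref{eq:zLarge} is at most $\eta/2$. Then
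\[
(g-3\eta/4)n\le H(z\mid V)\le h(\rho_0)+\rho_0dn+\log\max_V|C_V| .
\]
By \eqref{eq:Parameters}, some $C_V$ satisfies (A1).
\end{IEEEproof}

\begin{example}
For the system of Example \ref{Eg:System}, the links with $p_c=P$ have orders $1,1,1,3$ and the links with $p_c=Q$ have orders $2,2,2$. Both groups carry six field symbols, so counting symbols cannot distinguish them. In a chain of one step their masks have weights $4$ and $3$ in \eqref{eq:SecondDifference}, which yields $|P(\Delta)|\le|Q(\Delta)|$ up to a small error. In a chain of two steps the weights are $5$ and $6$, which yields the reverse inequality. In this way each length of the chain extracts a different constraint from the same receiver.
\end{example}

\section{Comparison Systems from Permutation Tests}
\label{Sec:Tests}

In this section we construct a comparison system from a permutation test $\mathcal{T}=(\Sigma,\mathcal{K}_0,\mathcal{D})$. The construction rests on an approximate form of the classical fact that an isometry of the Hamming cube is a permutation of coordinates followed by a translation.

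Let $\mathcal{K}$ be the set of all prefixes, including the empty word, of the words in $\mathcal{K}_0$ and of the words $s^{-1}s$ with $s\in\Sigma$. Words are treated as strings, without cancellation. Put $M=2|\mathcal{K}|+1$. Call a map $\zeta:\mathcal{K}\to\set{M}$ \textit{accepted} if
\[
\zeta(s^{-1}s)=\zeta(\emptyset)\ \text{ for all } s\in\Sigma\qquad\text{and}\qquad\{\sw\in\mathcal{K}_0:\zeta(\sw)=\zeta(\emptyset)\}\in\mathcal{D}.
\]
The system $\mathcal{S}_{\mathcal{T}}$ is given below.
\begin{itemize}
\item[(i)] The $d$ coordinate forms are named $\iota$, $\iota_s$ for $s\in\Lambda$, and $\xi_{\sw,i}$ for $\sw\in\mathcal{K}$ and $0\le i\le M$. We take $g=3$.
\item[(ii)] The set $\mathcal{A}$ consists of $0$ and of all vectors for which there is an accepted $\zeta$ such that $\xi_{\sw,i}=0$ whenever $i\notin\{0,\zeta(\sw)\}$, and $\xi_{\sw,0}=\xi_{\emptyset,0}$ whenever $\zeta(\sw)=\zeta(\emptyset)$.
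\item[(iii)] The pairs $(P_a,Q_a)$ are
\[
(\iota_s,\ \iota),\qquad(\iota,\ \iota_s),\qquad(\xi_{\sw s,i},\ \xi_{\sw,i}),\qquad(\iota_s+\xi_{\sw s,i},\ \iota+\xi_{\sw,i}),
\]
for all $s\in\Lambda$ and, in the last two types, for all $\sw$ with $\sw s\in\mathcal{K}$ and all $0\le i\le M$.
\end{itemize}
Given a coloring $\chi:\set{n}\to\set{M}$ and a vector $\kappa=(x,x',x'')\in(\F_2^n)^3$, put $G_0(\kappa)=x'$. For $i\in\set{M}$, let $G_i(\kappa)$ agree with $x''$ at the points of color $i$ and vanish elsewhere.

\begin{theorem}
\label{thm:Tests}
If every point of some action on $\set{n}$ passes $\mathcal{T}$, then $\mathcal{S}_{\mathcal{T}}$ has a representation of length $n$. Conversely, from $\mathcal{T}$ and a rational $\delta>0$ one can compute a rational $\eta\in(0,1)$ such that, if $\mathcal{S}_{\mathcal{T}}$ has an $\eta$-representation of length $n$, then some action on $\set{n}$ has fewer than $\delta n$ failing points.
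\end{theorem}
\begin{IEEEproof}
For the first part, join $t$ to $\sigma_{\sw}(t)$ whenever $\sw\in\mathcal{K}$ and the two points differ. This graph has degree at most $2|\mathcal{K}|$, so it has a proper coloring $\chi$ with $M$ colors. To $\kappa=(x,x',x'')$ associate the sequence $z$ with
\[
\iota(z)=x,\qquad\iota_s(z)=x\circ\sigma_s,\qquad\xi_{\sw,i}(z)=G_i(\kappa)\circ\sigma_{\sw}.
\]
This map is linear and injective, so its image has dimension $3n$. For a point $t$ put $\zeta(\sw)=\chi(\sigma_{\sw}(t))$. Then $\zeta(\sw)=\zeta(\emptyset)$ exactly when $\sigma_{\sw}(t)=t$. So $\zeta$ is accepted and $z_t\in\mathcal{A}$. The permutation $\sigma_s^{-1}$ serves for the pair $(\iota,\iota_s)$, and $\sigma_s$ serves for the other three types.

For the converse, let $C$ and $I_1,\ldots,I_n$ be an $\eta$-representation. We write $o_\eta$ for any quantity bounded in absolute value by a computable function of $\mathcal{T}$ and $\eta$ which tends to zero with $\eta$. For random vectors $Y,Y'\in\F_2^n$, we write $Y\approx Y'$ if $\E|Y+Y'|\le o_\eta n$. All these bounds are uniform in $n$, in $C$ and in the shift $\kappa$ introduced below.

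\textit{Step 1: parametrizing $C$.} On $I_t$, the vector $(\xi_{\emptyset,1},\ldots,\xi_{\emptyset,M})$ takes values at pairwise Hamming distance at most one. There are at most two such values, so they agree outside one position $\chi(t)\in\set{M}$. We define $G_i$ by this coloring $\chi$. Consider the linear map
\[
\varrho(z)=\big(\iota(z),\ \xi_{\emptyset,0}(z),\ (\xi_{\emptyset,\chi(t)}(z_t))_{t\in\set{n}}\big)\in\F_2^{3n}.
\]
If $\Delta$ is a sum of two elements of $C$, then (A2) gives
\begin{equation}
\label{eq:Root}
|\xi_{\emptyset,i}(\Delta)+G_i(\varrho(\Delta))|\le2\eta n\qquad(0\le i\le M).
\end{equation}
Suppose also that $\varrho(\Delta)=0$. By \eqref{eq:Root}, (A3) and induction on the length of $\sw$, each of the $d$ coordinate forms has weight at most $(|\mathcal{K}|+2)\eta n$ on $\Delta$. So the fibers of $\varrho$ on $C$ have size at most $2^{o_\eta n}$, and (A1) gives $|\varrho(C)|\ge2^{(3-o_\eta)n}$.

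Let $\omega$ be uniform in $\F_2^{3n}$. Lemma \ref{lem:Marton}, applied to a uniform element of $\varrho(C)$, shows that the expected distance from $\omega$ to $\varrho(C)$ is at most $o_\eta n$. Fix a map $\Phi:\F_2^{3n}\to C$ such that $\varrho(\Phi(\omega))$ is a point of $\varrho(C)$ nearest to $\omega$. For a shift $\kappa=(x,x',x'')$ put
\[
\Delta_\kappa=\Phi(\omega)+\Phi(\omega+\kappa).
\]
Both $\omega$ and $\omega+\kappa$ are uniform. Hence, using \eqref{eq:Root},
\begin{equation}
\label{eq:Base}
\iota(\Delta_\kappa)\approx x,\qquad\xi_{\emptyset,i}(\Delta_\kappa)\approx G_i(\kappa).
\end{equation}
Relations which hold uniformly in $\kappa$ also hold for a random shift independent of $\omega$.

\textit{Step 2: finding the permutations.} Fix $s\in\Lambda$. By \eqref{eq:Base} and (A3) for the pairs $(\iota_s,\iota)$ and $(\iota,\iota_s)$,
\begin{equation}
\label{eq:Isometry}
\E|\iota_s(\Delta_\kappa)|=\E|x|+o_\eta n .
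\end{equation}
Let $F_t(\omega)=(-1)^{\iota_s(\Phi(\omega)_t)}$. Take a shift with independent bits, in which $x'$ and $x''$ are uniform and each bit of $x$ equals one with probability $(1-\vartheta)/2$. Since $\sum_tF_t(\omega)F_t(\omega+\kappa)=n-2|\iota_s(\Delta_\kappa)|$, the Fourier expansion and \eqref{eq:Isometry} give
\[
\sum_t\ \sum_{U\subseteq\set{n}}\vartheta^{|U|}\widehat F_t(U)^2=\vartheta n+o_\eta n .
\]
Here $\set{n}$ indexes the first of the three blocks of $\omega$. The case $\vartheta=0$ gives $\sum_t\widehat F_t(\emptyset)^2\le o_\eta n$. Put $B_t=\sum_{j\in\set{n}}\widehat F_t(\{j\})^2$. For $\vartheta=1/2$ the inner sum is at most $\widehat F_t(\emptyset)^2+B_t/2+(1-B_t)/4$, by Parseval's identity. Hence $\sum_t(1-B_t)\le o_\eta n$.

By Markov's inequality, $B_t\ge1-o_\eta$ for all but $o_\eta n$ indices $t$. For each of these, Lemma \ref{lem:FKN} gives a coordinate $j(t)$ with $\widehat F_t(\{j(t)\})^2\ge1-o_\eta$. For small $\eta$, Parseval's identity places $j(t)$ in the first block. Thus $\iota_s(\Phi(\omega)_t)+\omega_{j(t)}$ is constant outside an event of probability $o_\eta$. For the remaining indices put $j(t)=t$. Then $\iota_s(\Delta_\kappa)\approx x\circ j$ for every shift.

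Let $x$ be the indicator of the complement of the image of $j$. Then $x\circ j=0$, and \eqref{eq:Isometry} gives $|x|\le o_\eta n$. So $j$ can be turned into a permutation $\sigma_s$ of $\set{n}$ by changing at most $o_\eta n$ values. For every shift we then have
\begin{equation}
\label{eq:Permutation}
\iota_s(\Delta_\kappa)\approx x\circ\sigma_s .
\end{equation}
Define $\sigma_{\sw}$ by composing these permutations. We do not yet know that $\sigma_{s^{-1}}$ inverts $\sigma_s$.

\textit{Step 3: following the words.} We show by induction on the length of $\sw\in\mathcal{K}$ that, for every $i$ and every shift,
\begin{equation}
\label{eq:Words}
\xi_{\sw,i}(\Delta_\kappa)\approx G_i(\kappa)\circ\sigma_{\sw}.
\end{equation}
For the empty word this is \eqref{eq:Base}. Assume it for $\sw$ and let $\sw s\in\mathcal{K}$. Given $i$ and $\kappa=(x,x',x'')$, put $x^*=G_i(\kappa)\circ\sigma_{\sw}$ and $\kappa^*=(x^*,x',x'')$. Then $G_i(\kappa^*)=G_i(\kappa)$, so \eqref{eq:Base} and \eqref{eq:Words} give $(\iota+\xi_{\sw,i})(\Delta_{\kappa^*})\approx0$. By (A3), $(\iota_s+\xi_{\sw s,i})(\Delta_{\kappa^*})\approx0$. With \eqref{eq:Permutation} this gives
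\[
\xi_{\sw s,i}(\Delta_{\kappa^*})\approx x^*\circ\sigma_s=G_i(\kappa)\circ\sigma_{\sw s}.
\]
Next, $\Delta_\kappa+\Delta_{\kappa^*}=\Phi(\omega+\kappa)+\Phi(\omega+\kappa^*)$ is a sum of two elements of $C$ and has the law of $\Delta_{\kappa+\kappa^*}$. Since $G_i(\kappa+\kappa^*)=0$, we have $\xi_{\sw,i}(\Delta_\kappa+\Delta_{\kappa^*})\approx0$. By (A3), $\xi_{\sw s,i}(\Delta_\kappa+\Delta_{\kappa^*})\approx0$. Adding this to the previous display proves \eqref{eq:Words} for $\sw s$.

\textit{Step 4: reading the test.} Take the shift in which $x=0$, $x'$ is uniform and $x''$ is the all-one vector. Let $E_t$ be the event that the letter $(\Delta_\kappa)_t$ lies in $\mathcal{A}$ and that the two sides of \eqref{eq:Words} agree at $t$ for all $\sw$ and $i$. By (A2) and \eqref{eq:Words}, $\Pr(E_t)>1/2$ for all but $o_\eta n$ points $t$. Fix such a point.

On $E_t$ we have $\xi_{\sw,i}((\Delta_\kappa)_t)=1$ for $i=\chi(\sigma_{\sw}(t))$. So the accepted map in the definition of $\mathcal{A}$ must be $\zeta(\sw)=\chi(\sigma_{\sw}(t))$. If $\sigma_{\sw}(t)=t$, then $\zeta(\sw)=\zeta(\emptyset)$. Conversely, if $\zeta(\sw)=\zeta(\emptyset)$, then $x'_{\sigma_{\sw}(t)}=x'_t$ on $E_t$. Two different bits of $x'$ agree with probability only $1/2$, so $\sigma_{\sw}(t)=t$. Since $\zeta$ is accepted, we conclude that
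\[
\{\sw\in\mathcal{K}_0:\sigma_{\sw}(t)=t\}\in\mathcal{D}\qquad\text{and}\qquad\sigma_{s^{-1}}(\sigma_s(t))=t\ \text{ for all }s\in\Sigma .
\]
In particular, $\sigma_{s^{-1}}$ and $\sigma_s^{-1}$ differ at no more than $o_\eta n$ points. Replacing the former by the latter for each $s\in\Sigma$ produces an action, and changes each $\sigma_{\sw}$ with $\sw\in\mathcal{K}_0$ at no more than $o_\eta n$ points. In this action at most $o_\eta n$ points fail. It remains to choose $\eta$ so that this bound is below $\delta n$.
\end{IEEEproof}

\section{Quadratic Side Information and Undecidability}
\label{Sec:Main}

The functions at $R_2$ in $\mathcal{I}_{\mathcal{S}}(D,b)$ have high degree in $\theta$. However, $R_2$ knows $\theta$, and for fixed $\theta$ its other functions are linear in $Z$. This lets us lower the degree by adding messages, in the manner of randomizing polynomials \cite{IK}.

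\begin{lemma}
\label{lem:Degree}
From $\mathcal{I}=\mathcal{I}_{\mathcal{S}}(D,b)$ one can compute a quadratic problem $\mathcal{I}'$ with $\mu(\mathcal{I}')=\mu(\mathcal{I})$ and with the following properties. Every linear solution of $\mathcal{I}$ gives a linear solution of $\mathcal{I}'$. Every code for $\mathcal{I}'$ gives a code for $\mathcal{I}$ with no larger equivocation. In both directions the dimension and the length are preserved.
\end{lemma}
\begin{IEEEproof}
Add a message $x_0$, put $x_0+\lambda$ into $\mathcal{H}_2$, and let $R_2$ want $x_0$ in place of $\lambda$. In their multilinear expansions, the members of $\mathcal{H}_2$ have at most one factor outside $\theta$ in each monomial. Suppose a member $\varphi$ contains a monomial of degree at least three, and write this monomial as $\theta_jT$, where $\theta_j$ is a bit of $\theta$. Add a new message $x$ and replace $\varphi$ by the two polynomials
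\[
x+T\qquad\text{and}\qquad\varphi+\theta_j(x+T).
\]
The second is $\varphi$ with $\theta_jT$ replaced by $\theta_jx$. Each monomial still has at most one factor outside $\theta$, and the total excess of the degrees of the monomials over two falls by one. So repeating the step ends with a quadratic problem $\mathcal{I}'$.

Since $R_2$ has $\theta_j$, having the two new polynomials is equivalent to having $\varphi$ and $x+T$. Use $x_0+\lambda$ and the successive bits $x+T$ as coordinates in place of the added messages. This change of variables is triangular, and hence bijective. It shows that $\mathcal{I}'$ is $\mathcal{I}$ together with additional independent uniform bits $Y$ which $R_2$ has. Given $Y$, wanting $x_0$ is the same as wanting $\lambda$. So $\mu$ is unchanged, and a solution of $\mathcal{I}$, which ignores the added messages, solves $\mathcal{I}'$. Conversely, take a code for $\mathcal{I}'$ of dimension $n$. Conditioning both terms of its equivocation on $Y^n$ cannot increase them. Hence fixing a suitable value of $Y^n$ gives a code for $\mathcal{I}$ with no larger equivocation.
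\end{IEEEproof}

\begin{theorem}
\label{thm:Main}
From a Turing machine one can compute a quadratic problem $\mathcal{I}$, with integer perfect rate $\mu$, such that the following hold.
\begin{enumerate}
\item If the machine halts on empty input, then $\mathcal{I}$ has a perfect linear solution of some dimension. In particular $\beta_0(\mathcal{I})=\beta(\mathcal{I})=\beta_{\rm lin}(\mathcal{I})=\mu$.
\item Otherwise, for every $n$, every code $f$ of dimension $n$ and length at most $(\mu+1)n$ has $\eq(f)>n$. In particular all three rates are at least $\mu+1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Compute $\mathcal{T}$ and $\delta$ by Theorem \ref{thm:BCLV}, and $\eta$ by Theorem \ref{thm:Tests}. Compute $D,b,\varepsilon$ by applying Theorem \ref{thm:Converse} to $\mathcal{S}_{\mathcal{T}}$ and $\eta$. Let $\mathcal{I}'$ be the quadratic problem given by Lemma \ref{lem:Degree}, and let $\mu'$ be its perfect rate. Choose an integer $q\ge1/\varepsilon$. Let $\mathcal{I}$ have $q$ disjoint copies of the messages of $\mathcal{I}'$, with each of the two receivers having and wanting its functions on every copy. Then $\mathcal{I}$ is quadratic and $\mu=q\mu'$.

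If the machine halts, Theorems \ref{thm:BCLV}, \ref{thm:Tests} and \ref{thm:Forward} and Lemma \ref{lem:Degree} give a perfect linear solution of $\mathcal{I}'$. Using it on every copy gives a perfect linear solution of $\mathcal{I}$.

Now suppose $\mathcal{I}$ has a code of dimension $n$, length at most $(\mu+1)n$ and equivocation at most $n$. It is a code for $\mathcal{I}'$ of dimension $qn$, with length at most $(\mu'+\varepsilon)qn$ and equivocation at most $\varepsilon qn$. By Lemma \ref{lem:Degree} and Theorem \ref{thm:Converse}, $\mathcal{S}_{\mathcal{T}}$ has an $\eta$-representation. By Theorem \ref{thm:Tests}, there is a finite action in which the fraction of failing points is below $\delta$. By Theorem \ref{thm:BCLV}, the machine halts.
\end{IEEEproof}

Neither the degree nor the number of receivers in Theorem \ref{thm:Main} can be lowered. With two receivers and functions of degree one, the rate is given by the rank formula of \cite{SJ}. With one receiver, $\beta_0=\mu$ by the Slepian--Wolf theorem.

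\begin{corollary}
\label{cor:Rates}
Let $\beta_*$ be any one of $\beta_0,\beta,\beta_{\rm lin}$. For quadratic problems, there is no algorithm for any of the following tasks:
\begin{enumerate}
\item deciding whether a perfect solution exists, or whether a perfect linear solution exists;
\item computing a number which bounds the smallest dimension of a perfect linear solution whenever there is one;
\item computing $\beta_*$ within an additive error of $1/3$;
\item listing rational lower bounds whose supremum is $\beta_*$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thm:Main}, an algorithm for the first or third task decides the halting problem. An algorithm for the second task, followed by a finite search, decides whether a perfect linear solution exists. With an algorithm for the fourth task, run the machine and list the bounds in parallel. Either the machine halts or a bound above $\mu$ appears, and not both. This again decides the halting problem.
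\end{IEEEproof}

The last two statements also hold, with the same proof, for the optimal rates under vanishing block or symbol error. Thus the two-user computation broadcast rate of \cite{SJ} has no general formula, single-letter or otherwise, which an algorithm can evaluate to arbitrary precision. Likewise, no effectively listed collection of converse arguments proves the optimal rate of every quadratic problem.

The construction in \cite{TR} from a discrete polymatroid $\mathbb{D}$ has receivers for every basis vector and every minimal excluded vector. A perfect binary linear solution of it implies that a multiple $n\mathbb{D}$ is representable, but a binary representation of $\mathbb{D}$ need not give a perfect scalar solution. Here $n\mathbb{D}$ has the rank function of $\mathbb{D}$ multiplied by $n$. With quadratic side information, two receivers give an equivalence which covers nonlinear codes too.

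\begin{corollary}
From a discrete polymatroid $\mathbb{D}$ one can compute a quadratic problem $\mathcal{I}$ for which the following are equivalent: $n\mathbb{D}$ is representable over $\F_2$ for some $n\ge1$; $\mathcal{I}$ has a perfect linear solution; $\mathcal{I}$ has a perfect solution; $\beta_0(\mathcal{I})<\mu(\mathcal{I})+1$.
\end{corollary}
\begin{IEEEproof}
For each $n$, a finite search decides whether $n\mathbb{D}$ is representable over $\F_2$. Apply Theorem \ref{thm:Main} to the machine which tries $n=1,2,\ldots$ and halts on finding a representation.
\end{IEEEproof}

This reduction is indirect, and the dimension of the solution need not equal the multiplier $n$.

\section{Conclusion}
\label{Sec:Conclusion}

We have shown that two receivers can impose an arbitrary finite comparison system on a nearly perfect index code, and that comparison systems can express permutation tests. As a result, perfect solvability is undecidable and the optimal rate is uncomputable for binary problems with two receivers in which one \textit{Has-set} is quadratic and everything else is uncoded. For two receivers, the passage from a closed formula to undecidability therefore takes place between degree one and degree two.

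Several questions are not settled by this work. The gap of one bit comes from taking many copies of a problem, so it is small relative to the rate, and we do not prove hardness of approximation within a fixed multiplicative factor. We rule out a single algorithm for all quadratic problems, but we do not exhibit one problem whose rate is a noncomputable number. Finally, the checks $\psi$ make the two \textit{Has-sets} dependent. It would be of interest to know whether the rate is computable when the two receivers hold disjoint sets of uncoded messages and demand arbitrary functions.

\end{document}
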